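\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\newcommand{\Med}[1]{\left\langle #1 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Full replica symmetry breaking in the mean field\\ XY and Heisenberg spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Sherrington-Kirkpatrick model with $n$-component spins of
fixed length, for any $n\ge2$, in zero field or in an isotropic centered
Gaussian random field. This includes the XY and Heisenberg spin glasses. We
prove that, at every positive temperature, the support of the Parisi measure
is an interval. Everywhere below the de Almeida-Thouless line, and so at all
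positive temperatures below the critical one in zero field, the interval is
nondegenerate. The measure then has a smooth and strictly positive density in
the interior, and an atom at the upper endpoint. The Parisi measure is here
the minimizer of a scalar functional, which we show to give the infinite
volume free energy without any constraint on the self-overlap.
\end{abstract}

\section{Introduction}

In \cite{GT}, Guerra and Toninelli proved the existence of the thermodynamic
limit for a class of mean field spin glasses in which the variance of the
Hamiltonian depends on the configuration. One of their examples is the
Sherrington-Kirkpatrick (SK) model with Heisenberg type interaction. Their
method shows that the free energy converges, but does not describe the low
temperature phase. For vector spins, as for Ising spins, the replica method
predicts a continuous breaking of replica symmetry, in which the overlap fills
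a whole interval \cite{GaT,ES,MPV}. The purpose of this paper is to prove this
prediction, at the level of the Parisi measure, for the rotation invariant
models with $n\ge2$ components.

The limit found in \cite{GT} was expressed by Panchenko \cite{Pvec} as a
supremum over self-overlap matrices of an infimum over matrix valued paths.
Symmetry arguments \cite{BS,C1,Issa}, the last two based on \cite{CM}, reduce
formulas of this kind to symmetric paths, provided that the self-overlap is
constrained or a term compensating the variance is added. They do not
determine the minimizer. For Ising spins much more is known. Auffinger and
Chen \cite{AC1,AC2} proved the uniqueness and the first structural properties
of the Parisi measure. Its support is infinite at zero temperature
\cite{ACZ}, and is an interval just below the critical temperature
\cite{Zhou}. Recently, Lopatto \cite{L1} proved that it is an interval
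throughout the low temperature phase. See \cite{L2} for the model in a field,
and \cite{C3,OAI} for zero temperature.

As in \cite{L1}, we study the function $\Gamma$ in the self-consistency
equation $\Gamma(q)=q$ on a possible gap of the support. We also share with
that work the general plan of propagating differential inequalities along the
Parisi equation. In \cite{L1}, a gap is excluded because $\Gamma''$ cannot
cross zero downward. We show that for vector spins $\Gamma'''>0$ on every gap,
for every trial measure. The same inequality gives the strict positivity of
the density.

Two ingredients are needed. The first is that, for the radial solution
$\varphi$ of the Parisi equation, the ratio
$-(\Delta\varphi)'/(r\varphi'')$ decreases with $r$. This bounds the third
derivative of $\varphi$ in terms of the first two. The second deals with the
fact that, already for the XY model, $\Gamma'''$ is the expectation of a
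function which can change sign. We subtract from it the divergence of an
explicit outward flux, and prove that the remainder is nonnegative.

Section 2 contains the definitions and Section 3 the results. The bounds on
the Parisi equation are derived in Section 4. The three theorems are proved in
Sections 5, 6 and 7, and Section 8 discusses what is left open.

\section{Basic definitions}

Throughout the paper, $n\ge2$, $k=n-1$, $0<\beta<\infty$ and $h\ge0$. The
{\sl a priori} measure $\nu$ is the uniform probability on the sphere of
radius $\sqrt n$ in $\mathbb R^n$. The Hamiltonian and the partition function
are
\[
H_N(\sigma)=-\frac1{\sqrt N}\sum_{i<j}J_{ij}\,\sigma_i\cdot\sigma_j
-h\sum_{i=1}^N z_i\cdot\sigma_i,\qquad
Z_N=\int e^{-\beta H_N}\,d\nu^{\otimes N}.
\]
The $J_{ij}$ are standard Gaussian variables, the $z_i$ and $z$ are standard
Gaussian vectors in $\mathbb R^n$, and all of them are independent. Scalar
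products and norms of matrices and tensors are the entrywise Euclidean ones.
The overlap of two configurations is the matrix
$Q(\sigma,\sigma')=N^{-1}\sum_i\sigma_i\sigma_i'^{\,T}$. After adding a
centered Gaussian variable which does not depend on $\sigma$, the covariance
of $\beta H_N$ is $N\xi(Q)$, where
\[
\xi(Q)=\beta^2\left(\tfrac12|Q|^2+h^2\tr Q\right).
\]

Let $\mu$ be a probability measure on $[0,1]$, and $m(q)=\mu([0,q])$. We
denote by $\Phi=\Phi_\mu$ the solution on $[0,1]\times\mathbb R^n$ of the
Parisi equation
\begin{equation}\label{pde}
\partial_q\Phi+\frac{\beta^2}2\left(\Delta\Phi+m(q)|\nabla\Phi|^2\right)=0,
\qquad \Phi(1,x)=\psi(x):=\ln\int e^{x\cdot\sigma}d\nu(\sigma).
\end{equation}
If $m$ is constant on $[q,q')$, then
\begin{equation}\label{hopf}
\Phi(q,x)=\frac1m\ln E\exp m\Phi(q',x+\beta\sqrt{q'-q}\,z),
\end{equation}
with the usual meaning for $m=0$. This defines $\Phi$ when $m$ is a step
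function. It also shows that $\Phi(q,\cdot)$ is then radial, with positive
definite Hessian, $\Phi\ge\psi$ and $|\nabla\Phi|\le\sqrt n$. The general case
is defined by continuity. We use the standard regularity theory of
(\ref{pde}), for which see \cite{AC1,JT} and, for vector spins, \cite{C2}. The
space derivatives of $\Phi$ of any positive order are bounded and Lipschitz in
$(q,x)$. They converge uniformly, together with $\Phi$, when $\mu$ converges
weakly, and It\^o's formula applies to them.

The Parisi functional is
\[
\cP(\mu)=E\Phi_\mu(0,\beta hz)-\frac{n\beta^2}2\int_0^1q\,m(q)\,dq .
\]
With $B$ a Brownian motion independent of $z$, we also associate to $\mu$ the
process $X$ and the function $\Gamma$ given by
\begin{gather*}
dX_q=\beta^2m(q)\nabla\Phi(q,X_q)\,dq+\beta\,dB_q,\qquad X_0=\beta hz,\\
\Gamma(q)=\frac1nE|\nabla\Phi(q,X_q)|^2 .
\end{gather*}
When no argument is shown, derivatives of $\Phi$ inside an expectation are
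evaluated at $(q,X_q)$.

Finally, we say that the de Almeida-Thouless (AT) condition holds if some
$q\in[0,1)$ satisfies
\begin{equation}\label{AT}
E\big|\nabla\psi(\beta\sqrt{q+h^2}\,z)\big|^2=nq,\qquad
\beta^2E\big|\nabla^2\psi(\beta\sqrt{q+h^2}\,z)\big|^2\le n .
\end{equation}
This is the stability criterion of the replica symmetric solution, studied for
vector spins in a random field in \cite{SY}.

\section{The structure of the Parisi measure}

The first result identifies $\cP$ as the relevant functional for the
unconstrained model.

\begin{theorem}\label{t1}
For $n\ge2$, $0<\beta<\infty$ and $h\ge0$, the functional $\cP$ has a unique
minimizer $\mu_*$, and
\[
\lim_{N\to\infty}\frac1NE\ln Z_N=\cP(\mu_*).
\]
\end{theorem}

We call $\mu_*$ the Parisi measure. Our main result is the following.

\begin{theorem}\label{t2}
For $n\ge2$, $0<\beta<\infty$ and $h\ge0$, the support of $\mu_*$ is an
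interval $[q_0,q_1]\subset[0,1)$. Moreover:
\begin{enumerate}
\item[(i)] One has $q_0=q_1$ if and only if the AT condition holds.
\item[(ii)] If $q_0<q_1$, then $\mu_*$ has a strictly positive $C^\infty$
density on $(q_0,q_1)$, and an atom at $q_1$.
\item[(iii)] If $h>0$, then $q_0>0$ and $\mu_*$ has an atom at $q_0$.
\item[(iv)] If $h=0$, then $q_0=0$, and $q_1>0$ if and only if $\beta>1$. For
$\beta>1$ there is no atom at $0$, and $\beta(1-\int q\,d\mu_*)=1$.
\end{enumerate}
\end{theorem}

Thus, in these models, no phase with a finite nonzero number of steps of
replica symmetry breaking occurs at any positive temperature. For Ising spins,
the analogue of (i) is due to W.-K. Chen \cite{WK2}.

Theorem \ref{t2} rests on an inequality which does not require $\mu$ to be
optimal.

\begin{theorem}\label{t3}
Let $n\ge2$. For every probability measure $\mu$ on $[0,1]$ and every
$q\in(0,1]$, writing $m=m(q)$, one has
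\[
I(q):=E\Big[\,|\nabla^4\Phi|^2-12m\sum_{a,b,i,j}\Phi_{ab}\Phi_{aij}\Phi_{bij}
+6m^2\tr(\nabla^2\Phi)^4\Big]>0 .
\]
\end{theorem}

Here subscripts denote space derivatives. On an interval where $m$ is
constant, $I$ is a positive multiple of $\Gamma'''$.

\section{Bounds on the solution of the Parisi equation}

Write $\Phi(q,x)=\varphi(r)$, with $r=|x|$. Primes on functions of $r$ denote
$\partial_r$, and $D=r\partial_r$. The Hessian of $\Phi$ has the radial
eigenvalue $C=\varphi''$, and the transverse eigenvalue $c=\varphi'/r$ with
multiplicity $k$. We introduce the scale invariant quantities
\[
\zeta=\frac Cc,\qquad \eta=1-\zeta,\qquad \tau=-\frac{rC'}c ,
\]
which satisfy
\begin{equation}\label{D1}
Dc=-\eta c,\qquad D\eta=\tau-\eta\zeta .
\end{equation}

\begin{lemma}\label{shape}
For every $\mu$, $q$ and $r$ one has $c>0$, and
\begin{equation}\label{cone}
0\le\eta\le1,\qquad
0\le\tau\le\bar\tau(\eta):=\eta(1-\eta)\left(3+\tfrac32\eta\right).
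\end{equation}
Moreover, $|\nabla^3\psi|^2<2\tr(\nabla^2\psi)^3$ everywhere.
\end{lemma}

\begin{proof}
It is enough to prove (\ref{cone}) when $m$ is a strictly positive step
function. Indeed, in the limit $\varphi'$ is nondecreasing, concave and not
identically zero, so that $c>0$ and (\ref{cone}) is preserved. For a step
function $C>0$, and we can define the smooth even function of $r$
\[
W=-\frac{(\Delta\varphi)'}{rC}=\frac{\tau+k\eta}{r^2\zeta},
\qquad\text{where }\Delta\varphi=C+kc .
\]

{\sl Step 1. If $W>0$ and $W'\le0$, then $\eta>0$ and $\tau\le\bar\tau(\eta)$
for $r>0$.} The identity $(r^{k+1}(c-C))'=r^{k+2}CW$ gives $\eta>0$, and
\begin{equation}\label{origin}
\eta\sim\frac{W(0)}{k+3}\,r^2,\qquad \tau\sim3\eta\qquad(r\to0).
\end{equation}
Let $\theta=\tau/(\eta\zeta)$. Then $\theta\to3$ at the origin,
$D\eta=(\theta-1)\eta\zeta$ and $W=\eta r^{-2}(\theta+k/\zeta)$. The
inequality $DW\le0$ becomes
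\[
D\theta\le\theta\big(2-(\theta-1)\zeta\big)-k(\theta-3)/\zeta .
\]
Take a smooth function $\Theta(\eta)\ge3$ with $\Theta(0)=3$. Since $k\ge1$,
the difference $e=\theta-\Theta(\eta)$ satisfies
\begin{gather*}
De\le d(\eta)+e\left[2-(\theta+\Theta-1)\zeta-k/\zeta
-\Theta_\eta\eta\zeta\right],\\
d(\eta)=\Theta\big(2-(\Theta-1)\zeta\big)-(\Theta-3)/\zeta
-\Theta_\eta(\Theta-1)\eta\zeta .
\end{gather*}
Suppose that $d\le0$ wherever $e>0$. Then $e\le0$ everywhere. In fact, a
maximal interval on which $e>0$ cannot start at a positive $r$, by Gronwall's
inequality. It cannot start at $r=0$ either, because there $e\to0$ and the
square bracket tends to $-3-k$.

We apply this twice, with
\begin{align*}
\Theta_1&=3+\frac{2\eta}{2-\eta},&
d&=-\frac{2\eta^4}{\zeta(1+\zeta)^3},\\
\Theta_2&=3+\frac32\eta,&
d&=-\frac{3\eta}{2\zeta}(1-3\zeta)(1-3\zeta+\zeta^2).
\end{align*}
The first choice gives $\theta\le\Theta_1$. Therefore $\theta>\Theta_2$ is
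possible only for $\zeta<1/3$, where the second $d$ is negative. Hence
$\theta\le\Theta_2$, as claimed.

{\sl Step 2. Behavior at infinity.} Uniformly in $q$,
\begin{equation}\label{infty}
\varphi=\sqrt n\,r-\frac k2\ln r+{\rm const}(q)+\varepsilon(r),\qquad
\partial_r^j\varepsilon=O(r^{-1-j})\quad(j\ge0).
\end{equation}
For $\psi$ this is the classical expansion of a modified Bessel function.
Suppose that it holds at time $q'$, let $e_1$ be a unit vector, and write
\[
\Phi(q',re_1+v)-\Phi(q',re_1)=\sqrt n\,v\cdot e_1+\rho(r,v).
\]
Then $|\rho|\le2\sqrt n|v|$. For $r\ge1$, $|\partial_r^j\rho|$ is at most
$r^{-1-j}$ times a polynomial in $|v|$. This follows from (\ref{infty}) if
$|v|\le r/2$, and from the boundedness of the derivatives of $\Phi$ otherwise.
Differentiation under the expectation in (\ref{hopf}) now gives (\ref{infty})
on $[q,q']$. In particular, uniformly in $q$,
\begin{equation}\label{far}
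W\sim2\sqrt n\,r^{-1},\qquad W'\sim-2\sqrt n\,r^{-2},\qquad C'\sim-kr^{-3}.
\end{equation}

{\sl Step 3. At $q=1$, the functions $W'/r$ and $C'/r$ are negative on
$[0,\infty)$.} Since $\Delta\psi+|\nabla\psi|^2=n$, we have $W=2c$, that is,
\begin{equation}\label{bessel}
\tau+k\eta=2cr^2\zeta .
\end{equation}
The product formula for Bessel functions gives $c=\sum_l2n/(j_l^2+nr^2)$,
where the $j_l$ are the positive zeros of $J_{n/2-1}$. Hence $W'/r<0$. By
(\ref{origin}), $C'/r<0$ near the origin. At a first positive zero of $\tau$,
differentiation of (\ref{bessel}) would give $D\tau=k\eta(2+\zeta)>0$, which
is impossible.

{\sl Step 4. These signs are preserved.} Let $s=\beta^2(1-q)$,
$w=-(\Delta\varphi)'$ and $v=rC$. Put
$L=\frac12(\partial_r^2+kr^{-1}\partial_r-kr^{-2})+m\varphi'\partial_r+mC$.
Differentiation of (\ref{pde}) gives
\[
\partial_sw=Lw-2m(CC'+kcc'),\qquad \partial_sv=Lv+w-mcv .
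\]
Hence the ratio $W=w/v$ satisfies
\begin{gather}\label{Weq}
\partial_sW=\frac12W''+\Big(\frac{k+2}{2r}+\frac{C'}C+m\varphi'\Big)W'-W^2+mf,\\
\nonumber
f=c\Big[(3-2\eta)W+\frac{2k\eta^2}{r^2\zeta}\Big].
\end{gather}
From (\ref{D1}) we find
\begin{equation}\label{Df}
Df=c(3-2\eta)DW-\frac c{r^2\zeta}
\Big[\tau(\eta+2\tau)+k\eta^2(9-2\theta)\Big].
\end{equation}

Suppose that $W'/r$ or $C'/r$ does not stay negative. By (\ref{far}) and
Step~3, there is a first time $s_*>0$ at which one of them vanishes, at some
point $r_*\ge0$. Its left derivative in $s$ at $(s_*,r_*)$ is then
nonnegative. At time $s_*$ we have $\tau\ge0$, $W'\le0$ and, by (\ref{far}),
$W>0$. So Step~1 applies, and the square bracket in (\ref{Df}) is at least
$3k\eta^2\zeta$. There are three cases.

If $W'(r_*)=0$ with $r_*>0$, then $W''=0$ and $W'''\le0$ at this point. Thus
$\partial_sW'=\frac12W'''+mf'<0$.

If $W'/r$ vanishes at $r_*=0$, then $W=W(0)+W_4r^4+O(r^6)$ with $W_4\le0$. By
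(\ref{Df}) and (\ref{origin}), the coefficient $f_2$ of $r^2$ in $f$ is
negative. The coefficient of $r^2$ on the right of (\ref{Weq}) is
$(2k+10)W_4+mf_2<0$.

If $C'/r$ vanishes at $r_*$, then $r_*>0$ by (\ref{origin}). At this point
$C'=C''=0$ and $C'''\le0$. The relations $C'=2c'+rc''$ and $C''=3c''+rc'''$
give $c'''=6c'/r^2<0$. Therefore $\partial_sC'=\frac12(C'''+kc''')<0$.

Each case is a contradiction. Together with Step~1, this proves (\ref{cone}).

For the last statement, we use
\[
|\nabla^3\psi|^2=C'^2+3kc'^2=\frac{c^2}{r^2}(\tau^2+3k\eta^2),\qquad
2\tr(\nabla^2\psi)^3=\frac{c^2}{r^2}(\tau+k\eta)\Big(\zeta^2+\frac k\zeta\Big),
\]
where the second formula follows from (\ref{bessel}). Since $0\le\tau<1$ and
$0<3\eta<1/\zeta$, the first expression is smaller for $r>0$. At the origin,
$\nabla^3\psi=0$.
\end{proof}

\section{Proof of Theorem 1}

{\sl Existence and uniqueness of the minimizer.} Existence follows from
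continuity. For uniqueness we follow \cite{AC2}. Given a bounded progressively
measurable control $u$, let
$X^u_q=\beta hz+\beta^2\int_0^qmu+\beta B_q$. By It\^o's formula,
\[
E\Big[\psi(X^u_1)-\frac{\beta^2}2\int_0^1m|u|^2\Big]
=E\Phi_\mu(0,\beta hz)
-\frac{\beta^2}2E\int_0^1m\,|u-\nabla\Phi_\mu(q,X^u_q)|^2 .
\]
The left side is convex in $\mu$. Taking the maximum over $u$ shows that $\cP$
is convex.

Let $\mu,\mu'$ be minimizers, and $\bar\mu$ their average. The optimal control
$u_q=\nabla\Phi_{\bar\mu}(q,\bar X_q)$ of $\bar\mu$ must then be optimal for
both. Thus $u_q=\nabla\Phi_\mu(q,X_q^u)$ on the interval where $m>0$. There,
the diffusion coefficient of $u$ is $\beta M$, with
$M=\nabla^2\Phi_{\bar\mu}(q,\bar X_q)=\nabla^2\Phi_\mu(q,X^u_q)$. The drift of
$M$ equals both $-\beta^2\bar mM^2$ and $-\beta^2mM^2$. Since $E|M|^2>0$, we
get $m=\bar m$ almost everywhere on $\{m>0\}$. The same holds for $m'$, and so
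$\mu=\mu'$.

\medskip
{\sl Upper bound.} As in \cite{GT}, we split the configuration space according
to the self-overlap. Fix a matrix $S\ge0$ with $\tr S=n$, and let
$Z_N(S,\varepsilon)$ be the partition function restricted to
$|Q(\sigma,\sigma)-S|\le\varepsilon$. Let $\mu$ have finite support. Extend
(\ref{pde}) to $q\in[-h^2,0)$ with $m=0$, so that
$\Phi(-h^2,0)=E\Phi(0,\beta hz)$.

For $-h^2\le q\le1$, define the matrix path
\[
\pi(q)=\big(S+(h^2-\lambda(q))\mathbf 1\big)_+-h^2\mathbf 1,
\]
where $\lambda(q)\ge0$ is chosen so that $\tr\pi(q)=nq$. This path increases
from $-h^2\mathbf 1$ to $S$. Its derivative is $\dot\pi=(n/l)P$, where $P(q)$
is a spectral projection of $S$, of rank $l(q)$, whose range increases with
$q$. We pair $\pi$ with the nondecreasing step function $\tilde m=lm/n$.

We now use Guerra's interpolation \cite{G}, in the cascade form of
\cite{Pbook,Pvec}. Take a Ruelle cascade $(v_\alpha)$ with
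$q_{\alpha\alpha}=1$, whose overlap $q_{\alpha\alpha'}$ has distribution
function $\tilde m$ on $[-h^2,1)$. Levels with $\tilde m=0$ or $1$ are
obtained by continuity. Let $Y_i(\alpha)$ be independent centered Gaussian
fields with covariance $\nabla\xi(\pi(q_{\alpha\alpha'}))$. Let $F(t)$ be
$N^{-1}$ times the expected logarithm of the restricted partition function
with weights
\[
v_\alpha\exp\Big(-\sqrt t\,\beta H_N(\sigma)
+\sqrt{1-t}\sum_iY_i(\alpha)\cdot\sigma_i\Big),
\]
and let $\Med{\cdot}_t$ be the corresponding average over replicas and
disorder. The law of $q_{\alpha\alpha'}$ under $\Med{\cdot}_t$ does not depend
on $t$ \cite[Theorem 4.4]{Pbook}. Since
$\xi(Q)-\nabla\xi(\pi)\cdot Q=\frac{\beta^2}2(|Q-\pi|^2-|\pi|^2)$, Gaussian
integration by parts gives
\[
F'(t)\le\frac{\beta^2}4\Big(\varepsilon^2-|S|^2
+\Med{|\pi(q_{\alpha\alpha'})|^2}_t\Big)
=\frac{\beta^2\varepsilon^2}4
-\frac{\beta^2}2\int_0^1\tilde m\,\pi\cdot\dot\pi\,dq .
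\]
Here $\tilde m\,\pi\cdot\dot\pi=m\,(nq+(n-l)h^2)\ge nqm$.

At $t=0$ we drop the restriction and obtain $F(0)\le\Psi(-h^2,0)$, where
\[
\partial_q\Psi+\frac{\beta^2}2\Big(\frac nl\tr(P\nabla^2\Psi)
+m|P\nabla\Psi|^2\Big)=0,\qquad\Psi(1,\cdot)=\psi .
\]
For $x$ in the range of $P(q)$ we have $P\nabla\Phi=\nabla\Phi$. Also, since
$C\le c$ by Lemma \ref{shape},
\[
\frac nl\tr(P\nabla^2\Phi)=nc-\frac nl(c-C)\le nc-(c-C)=\Delta\Phi .
\]
Thus $\Phi$ is a supersolution on this range. We apply the comparison
principle backward in $q$, on each interval where $P$ and $m$ are constant.
The ranges shrink in this direction, so $\Psi\le\Phi$ on the range of $P(q)$
for all $q$. It follows that
\[
N^{-1}E\ln Z_N(S,\varepsilon)\le\cP(\mu)+\beta^2\varepsilon^2/4 .
\]
A number of these cells independent of $N$ covers the configuration space. By
the concentration inequality for restricted partition functions
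\cite[Section 4]{GT}, the same bound holds for $\limsup N^{-1}E\ln Z_N$. We
then let $\varepsilon\to0$ and $\mu\to\mu_*$.

\medskip
{\sl Lower bound.} This is the symmetry argument of \cite{BS,C1,Issa}, with
rotations in place of permutations. Let $\mathfrak R$ be a Ruelle cascade
whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Let $w_i(\alpha)$
be independent centered Gaussian fields with covariance
$\varepsilon(\alpha\wedge\alpha')\mathbf 1$, and set
\[
F_N(\varepsilon)=\frac1NE\ln\iint
e^{-\beta H_N-\frac N2\xi(Q(\sigma,\sigma))
+\sum_i(w_i(\alpha)\cdot\sigma_i-n\varepsilon/2)}\,
d\nu^{\otimes N}d\mathfrak R .
\]
We use the following result of Chen and Mourrat \cite[Corollary 8.7]{CM}, as
stated in \cite[Proposition 2.3]{C1}, up to a rescaling of the spins. For
convex $\xi$ and $\varepsilon>0$, the functions
$u\mapsto\Med{Q(\sigma,\sigma')\,|\,\alpha\wedge\alpha'=u}$ converge in $L^1$
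to a nondecreasing path $p$ of positive semidefinite matrices. The average
includes the disorder. Moreover,
\[
\lim_NF_N(\varepsilon)=E\ln\iint
e^{w(\alpha)\cdot\sigma-\frac12\sigma\cdot K(1)\sigma}\,d\nu\,d\mathfrak R
+\frac12\int_0^1\big(p\cdot\nabla\xi(p)-\xi(p)\big)\,du,
\]
where $K(u)=\varepsilon u\mathbf 1+\nabla\xi(p(u))$, and $w$ is a centered
Gaussian field with covariance $K(\alpha\wedge\alpha')$.

The law of our model is invariant under a common orthogonal transformation of
all spins. Hence $p(u)=q(u)\mathbf 1$, with $0\le q(u)\le1$. Let
$\mu_\varepsilon$ be the law of $q(u)$ for uniform $u$. The cascade average is
computed by the recursion (\ref{hopf}), and the limit above equals
\[
E\Phi_{\mu_\varepsilon}(0,\beta hz)-\frac{n\beta^2}2(1+h^2)
+\frac{n\beta^2}4\int q^2d\mu_\varepsilon+O(\varepsilon)
=\cP(\mu_\varepsilon)-\frac12\xi(\mathbf 1)+O(\varepsilon).
\]
Since $\tr Q(\sigma,\sigma)=n$, we have
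$\xi(Q(\sigma,\sigma))\ge\xi(\mathbf 1)$. Therefore
$N^{-1}E\ln Z_N\ge F_N(0)+\frac12\xi(\mathbf 1)$. By Gaussian interpolation,
$F_N(\varepsilon)-F_N(0)=O(\varepsilon)$ uniformly in $N$. We conclude that
$\liminf N^{-1}E\ln Z_N\ge\cP(\mu_*)$. $\Box$

\section{Proof of Theorem 2}

In this Section we assume Theorem \ref{t3}. We first recall the optimality
condition, which is derived as in the Ising case \cite{WK1,JT2}. Let
$\mu_\epsilon=\mu+\epsilon(\mu'-\mu)$. The difference
$F=\Phi_{\mu_\epsilon}-\Phi_\mu$ vanishes at $q=1$ and solves
\[
\partial_qF+\frac{\beta^2}2\Big(\Delta F
+m(\nabla\Phi_{\mu_\epsilon}+\nabla\Phi_\mu)\cdot\nabla F
+\epsilon(m'-m)|\nabla\Phi_{\mu_\epsilon}|^2\Big)=0 .
\]
The Feynman-Kac formula then gives
\[
\frac d{d\epsilon}\cP(\mu_\epsilon)\Big|_{0^+}
=\frac{n\beta^2}2\int G\,d(\mu'-\mu),\qquad
G(q)=\int_q^1(\Gamma(s)-s)\,ds .
\]
By convexity, $\mu=\mu_*$ if and only if $G$ attains its minimum on $[0,1]$ at
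every point of the support of $\mu$. Since $|\nabla\psi|^2<n$, we have
$G'(1)>0$, so $1$ is not in the support of $\mu_*$. Since also
$G'(0)=-\Gamma(0)\le0$, we obtain
\begin{equation}\label{opt}
\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad\text{on the support of }\mu_* .
\end{equation}

Next we compute the derivatives of $\Gamma$, for arbitrary $\mu$. Along $X$,
the gradient $\nabla\Phi$ is a martingale. The drifts of $\nabla^2\Phi$ and of
$\Phi_{abi}$ are
\[
-\beta^2m(\nabla^2\Phi)^2\qquad\text{and}\qquad
-\beta^2m\sum_j(\Phi_{aj}\Phi_{jbi}+\Phi_{bj}\Phi_{aji}+\Phi_{ij}\Phi_{abj}).
\]
Set $U=E|\nabla^3\Phi|^2$ and $V=E\tr(\nabla^2\Phi)^3$. These are Lipschitz
functions of $q$. By It\^o's formula, for almost every $q$,
\begin{equation}\label{ito}
\Gamma'=\frac{\beta^2}nE|\nabla^2\Phi|^2,\qquad
\Gamma''=\frac{\beta^4}n(U-2mV),\qquad U'-2mV'=\beta^2I .
\end{equation}
For $q>0$ the variable $X_q$ has a positive density, and $\Phi(q,\cdot)$ is
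convex, Lipschitz and not affine. Hence $U(q),V(q)>0$. Lemma \ref{shape} also
gives $V(0)>0$.

\medskip
{\sl The support has no gaps.} Let $\mu=\mu_*$. Suppose that $a<b$ belong to
the support, and that $\mu_*((a,b))=0$. Then $G(a)=G(b)=\min G$ and
$G'(a)=G'(b)=0$. By Rolle's theorem, $G''$ has two zeros in $(a,b)$. On this
interval $m$ is constant, so (\ref{ito}) and Theorem \ref{t3} give
$\Gamma'''=\beta^6I/n>0$. Thus $G''=1-\Gamma'$ is strictly concave, and is
negative between $a$ and its first zero. It follows that $G<G(a)$ immediately
to the right of $a$, a contradiction.

\medskip
{\sl Proof of (i).} For $\mu=\delta_q$ and $s\ge q$, the function
$\Phi(s,\cdot)$ differs from $\psi$ by a constant, and $X_q$ is Gaussian.
Conditions (\ref{opt}) then coincide with (\ref{AT}), which is therefore
necessary. Conversely, assume (\ref{AT}) and take $\mu=\delta_q$. By
(\ref{ito}) and the last statement of Lemma \ref{shape}, $\Gamma$ is convex on
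$[0,q]$ and concave on $[q,1]$. Hence $\Gamma(s)\ge s$ for $s\le q$, and
$\Gamma(s)\le s$ for $s\ge q$. So $q$ minimizes $G$, and $\mu_*=\delta_q$.

\medskip
{\sl Proof of (ii).} We have $\Gamma''=0$ on $(q_0,q_1)$. As in \cite{AC1},
this and the right continuity of $m$ give
\begin{equation}\label{mform}
m=\frac U{2V}\qquad\text{on }[q_0,q_1).
\end{equation}
The $q$ derivative of the expectation of a polynomial in the space derivatives
of $\Phi$ is the expectation of a polynomial in these derivatives and in $m$.
By induction, (\ref{mform}) shows that $m$ is $C^\infty$ on $(q_0,q_1)$.
Differentiating $U-2mV=0$, we find the density
\[
\frac{dm}{dq}=\frac{\beta^2I}{2V}>0 .
\]
Finally, $\Phi(q_1,\cdot)-\psi$ is constant. So $U(q_1)<2V(q_1)$ by Lemma
\ref{shape}, which means that $m(q_1^-)<1$.

\medskip
{\sl Proof of (iii).} If $h>0$, then $\Gamma(0)>0$, and (\ref{opt}) gives
$q_0>0$. If $q_0<q_1$, then $m(q_0)>0$ by (\ref{mform}).

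\medskip
{\sl Proof of (iv).} If $h=0$, then $\Gamma(0)=0$. If $q_0$ were positive,
$\Gamma$ would be strictly convex on $[0,q_0]$, with $\Gamma(q_0)=q_0$. This
would imply $G(0)<G(q_0)$. Hence $q_0=0$. For $q=0$, condition (\ref{AT})
reads $\beta\le1$, so the proof of (i) shows that $q_1>0$ exactly when
$\beta>1$. In that case $m(0)=0$ by (\ref{mform}), because
$\nabla^3\Phi(0,0)=0$. Moreover, $\Gamma'(0)=1$ gives
$\beta\nabla^2\Phi(0,0)=\mathbf 1$. The drift of $\Delta\Phi$ along $X$ is
$-\beta^2m|\nabla^2\Phi|^2$, and $\Delta\psi=n-|\nabla\psi|^2$. Therefore
\[
\frac1\beta=\frac1n\Delta\Phi(0,0)=1-\Gamma(1)+\int_0^1m\,\Gamma'\,dq
=1-\int\Gamma\,d\mu_*=1-\int q\,d\mu_* .\qquad\Box
\]

\section{Proof of Theorem 3}

Fix $\mu$ and $q\in(0,1]$, and write $m=m(q)$.

\subsection{The law of the local field}

Let $\tilde B_s=\beta hz+\beta B_s$, and let $g$ be the density of
$\tilde B_q$. By Girsanov's theorem and (\ref{pde}), the law of $X$ up to time
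$q$ has density
\[
\exp\int_0^qm(s)\,d\Phi(s,\tilde B_s)
=\exp\Big(m\Phi(q,\tilde B_q)-\int_{[0,q]}\Phi(s,\tilde B_s)\,d\mu(s)\Big)
\]
with respect to the law of $\tilde B$. Hence $X_q$ has density
$e^{m\varphi}p$, where
\[
p(x)=g(x)\,E\Big[\exp\Big(-\int_{[0,q]}\Phi(s,\tilde B_s)\,d\mu(s)\Big)
\,\Big|\,\tilde B_q=x\Big]>0 .
\]
The function $p$ is radial and nonincreasing in $r$. To see this, replace the
integral in the exponent by a Riemann sum. Then $p$ is built by convolving
with centered isotropic Gaussians, and multiplying by radial nonincreasing
functions. Both operations preserve radial monotonicity, and so does the
passage to the limit. Moreover, $p\to0$ at infinity.

\subsection{Reduction to an algebraic inequality}

Denote by $1$ the radial direction, and by $a,b,i,j$ transverse ones. Up to
permutations, the nonzero third and fourth derivatives of $\Phi$ are
\begin{gather*}
\Phi_{111}=C',\qquad\Phi_{1ab}=c'\delta_{ab},\qquad
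\Phi_{1111}=C'',\qquad\Phi_{11ab}=c''\delta_{ab},\\
\Phi_{abij}=\frac{c'}r
(\delta_{ab}\delta_{ij}+\delta_{ai}\delta_{bj}+\delta_{aj}\delta_{bi}).
\end{gather*}
Put $y=mcr^2$ and $\omega=r^2C''/c$, and note that $r^2c''/c=2\eta-\tau$. The
function inside the expectation in Theorem \ref{t3} equals $c^2r^{-4}\cI_k$,
where
\begin{align*}
\cI_k={}&\omega^2+6k(2\eta-\tau)^2+3k(k+2)\eta^2\\
&-12y\big(\zeta\tau^2+k\eta^2(2+\zeta)\big)+6y^2(\zeta^4+k).
\end{align*}
On functions of $(\eta,\tau,y)$, the operator $D$ acts as
\[
D=(\tau-\eta\zeta)\,\partial_\eta+\big((1+\eta)\tau-\omega\big)\,\partial_\tau
+(2-\eta)y\,\partial_y .
\]

We choose the flux
\begin{gather*}
\cA=y\,b(\eta)\Big(\tau+\eta+\frac{\eta^2}2\Big)
+\gamma(\eta)\big(\bar\tau(\eta)-\tau\big),\\
b(\eta)=8.5\,(0.7-\eta)_+^2,\qquad\gamma(\eta)=9\min(\eta,0.7)^2 .
\end{gather*}
By Lemma \ref{shape}, $\cA\ge0$. It is locally Lipschitz in $r$, and is
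$O(r^4)$ at the origin. Define the remainder
\[
\cR_k=\cI_k-D\cA+(3-k+2\eta-y)\cA .
\]

\begin{lemma}\label{alg}
Let $k\ge1$ be an integer, $y\ge0$ and $\omega\in\mathbb R$, and let
$\eta,\tau$ satisfy (\ref{cone}). Then $\cR_k\ge0$, with strict inequality if
$\eta>0$. At $\eta=0.7$, this holds with either one-sided derivative of
$\gamma$.
\end{lemma}

Let us first deduce the Theorem. The definition of $\cR_k$ means that, for
almost every $r$,
\[
r^{k-4}c^2e^{m\varphi}(\cI_k-\cR_k)=\big(r^{k-3}c^2e^{m\varphi}\cA\big)' .
\]
Since $\cA\ge0$ and the boundary term at the origin vanishes,
\[
\mathcal J(\rho):=\int_0^\rho r^{k-4}c^2e^{m\varphi}\,\cI_k\,dr
\ \ge\ \int_0^\rho r^{k-4}c^2e^{m\varphi}\,\cR_k\,dr\ \ge\ 0 .
\]
As $\varphi'$ is bounded, $\eta$ does not vanish identically. So
$\mathcal J(\rho)>0$ for large $\rho$. By Fubini's theorem and the properties
of $p$,
\[
I(q)=|S^{n-1}|\int_0^\infty\mathcal J(\rho)\,\big(-dp(\rho)\big)>0 .
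\]

\subsection{Proof of Lemma \ref{alg}}

By continuity, we may assume $\eta>0$. We use the variables
\[
T=\frac\tau\eta,\qquad
\bar T=\frac{\bar\tau}\eta=3-\frac32\eta-\frac32\eta^2,\qquad
\delta=\bar T-T,\qquad Y=\frac y\eta ,
\]
which are all nonnegative. Decimal coefficients in identities are exact.

\medskip
{\sl Case 1: $k=1$ and $\eta\le0.7$.} Expanding the definition, and completing
the square in $\omega$, gives
\begin{gather*}
\frac{\cR_1}{\eta^2}=\Big(\frac\omega\eta-\frac{9\eta-bY}2\Big)^2
+\eta Y\delta\big[(0.1+5\eta)T+bY\big]+P_\eta(Y,\delta),\\
P_\eta(Y,\delta)=a_0-a_1Y+a_2Y^2+(a_3+a_4Y)\delta+(6+18\eta)\delta^2,
\end{gather*}
where
\begin{align*}
a_0={}&15-45\eta+56.25\eta^2+108\eta^3-60.75\eta^4-60.75\eta^5,\\
a_1={}&20.825-66.9275\eta+150.42\eta^2-24.5525\eta^3\\
&-71.125\eta^4-2.775\eta^5+11.25\eta^6,\\
a_2={}&7.66319375-15.87825\eta+34.66125\eta^2-13.0775\eta^3\\
&-21.4125\eta^4+12.75\eta^5,\\
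a_3={}&-12+18\eta+9\eta^2-13.5\eta^3,\\
a_4={}&8.33-27.665\eta+16.9\eta^2+9.35\eta^3-7.5\eta^4 .
\end{align*}
It suffices to show that $P_\eta>0$. On $[0,0.7]$, the second derivatives in
$\eta$ satisfy
\[
a_0''\le212,\qquad a_1''\ge-160,\qquad a_2''\le70,\qquad
a_3''\le18,\qquad a_4''\le44 .
\]
The relevant extrema are attained at $\eta=4/15$, $0.7$, $0$, $0$ and
$187/600$, respectively. Hence
\[
\partial_\eta^2P_\eta\le M:=212+160Y+70Y^2+18\delta+44Y\delta .
\]
On an interval of length $0.1$, the function $\eta\mapsto P_\eta$ therefore
lies above its linear interpolation minus $M/800$. So it is enough to check
that $P_\eta-M/800>0$ at the eight points $\eta=0,0.1,\ldots,0.7$.

At each of them, the minimum of $P_\eta-M/800$ over $\delta\in\mathbb R$ is a
quadratic polynomial $A_0-A_1Y+A_2Y^2$. With $u=a_3-0.0225$, $v=a_4-0.055$ and
$w=24+72\eta$, its coefficients are
\[
A_0=a_0-0.265-\frac{u^2}w,\quad
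A_1=a_1+0.2+\frac{2uv}w,\quad
A_2=a_2-0.0875-\frac{v^2}w .
\]
Substitution gives the following bounds.
\[
\begin{array}{c|cccccccc}
\eta&0&0.1&0.2&0.3&0.4&0.5&0.6&0.7\\ \hline
A_0\ge&8.71&7.59&6.99&7.73&10.12&14.00&18.70&23.04\\
A_1\le&12.74&12.11&11.87&12.79&14.90&17.80&20.84&23.23\\
A_2\ge&4.72&5.28&5.33&5.37&5.51&5.72&5.89&5.93
\end{array}
\]
In every column the listed numbers satisfy $4A_0A_2-A_1^2>1$. Thus each
polynomial is positive for $Y\ge0$.

\medskip
{\sl Case 2: $k=1$ and $\eta\ge0.7$.} Now $b=0$, $\gamma=4.41$ and
$\zeta\le0.3$. Put $e=\bar\tau-\tau\ge0$ and
$\bar\omega=(1+\eta)\bar\tau-(\bar\tau-\eta\zeta)\bar\tau_\eta$. Then
\begin{align*}
\cR_1={}&\Big(\omega-\frac\gamma2\Big)^2-\frac{\gamma^2}4+\gamma\bar\omega
+\gamma e\,(4-2\eta-4.5\eta^2-y)+6(2\eta-\bar\tau+e)^2+9\eta^2\\
&-12y\big(2-3\zeta+\zeta(\zeta^2+\tau^2)\big)+6y^2(1+\zeta^4).
\end{align*}
Since $0\le\tau\le\bar\tau(0.7)=0.8505$, the factor multiplying $-12y$ is at
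most $2-2.18\zeta$. We use this bound, drop the first square and the term
$6y^2\zeta^4$, and minimize over $y$. The result is
$\cR_1\ge B_0+B_1e+(6-\gamma^2/24)e^2$, where
\begin{align*}
B_0={}&4.137975-12.5325\zeta+20.7756\zeta^2-100.485\zeta^3\\
&+147.78\zeta^4-78.2325\zeta^5+13.5\zeta^6,\\
B_1={}&4.155-19.8762\zeta+52.155\zeta^2-18\zeta^3 .
\end{align*}
For $0\le\zeta\le0.3$,
\[
B_0\ge(4.13-12.54\zeta)+\zeta^2(20.77-100.49\zeta+124\zeta^2),\qquad
B_1\ge4-20\zeta+46\zeta^2 .
\]
The linear expression is positive, and the two quadratic ones have negative
discriminants. Hence $\cR_1>0$.

\medskip
{\sl Case 3: $k\ge2$.} From the definitions, $\cR_k\ge\cR_1+(k-1)\eta^2F$,
where
\[
F=6(2-T)^2+15-12\eta(3-\eta)Y+6Y^2-\cA/\eta^2 .
\]
We show that $F\ge0$. If $\eta\le0.7$, we complete the squares in $2-T$ and in
$Y$, after using $T\le\bar T$ in the coefficient of $Y$. This gives
\begin{gather*}
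F\ge15-9\eta+10.125\eta^2+13.5\eta^3-\ell^2/24,\\
\ell=12\eta(3-\eta)+b\,(4-\eta-1.5\eta^2).
\end{gather*}
The function $\ell$ is positive, and it is convex because
$\ell''=55.305+56.1\eta-153\eta^2>0$. Its values at $0$, $0.5$ and $0.7$ are
$16.66$, $16.0625$ and $19.32$. Hence $\ell^2/24\le11.6+20(\eta-0.5)_+$. It
follows that
\[
F\ge\begin{cases}
3.4-9\eta+10.125\eta^2,&\eta\le0.5,\\
13.4-29\eta+16.875\eta^2,&0.5\le\eta\le0.7 .
\end{cases}
\]
If $\eta\ge0.7$, then $12\eta(2-\bar T)>\gamma$, so $F$ is smallest at
$\delta=0$. Using $2-\bar T\ge3\eta-\frac{11}8$ and $\eta(3-\eta)^2\le4$, we
get
\[
F\ge6(2-\bar T)^2+15-6\eta^2(3-\eta)^2\ge54\eta^2-73.5\eta+26.34375 .
\]
These three quadratic polynomials have negative discriminants. This completes
the proof of Lemma \ref{alg}, and of Theorem \ref{t3}. $\Box$

\section{Conclusions}

We have determined the structure of the Parisi measure of the $n$-vector SK
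model, for all $n\ge2$ and all positive temperatures, in zero field or in an
isotropic Gaussian field. The measure is a single atom when the AT condition
holds. Otherwise it fills an interval, with a strictly positive density. Both
the absence of gaps and the positivity of the density come from the single
inequality of Theorem \ref{t3}.

Our statements concern the minimizer of the variational problem. We have not
identified the limiting law of the overlap matrix under the unperturbed Gibbs
measure, nor treated zero temperature. The proof needs at least one transverse
direction, so it does not recover the Ising theorem of \cite{L1}. It also uses
rotation invariance throughout. A uniform magnetic field, which leads to the
Gabay-Toulouse transition \cite{GaT} and to separate longitudinal and
transverse order parameters, is therefore not covered.

\begin{thebibliography}{99}

\bibitem{GT} F. Guerra, F. L. Toninelli, {\em The infinite volume limit in
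generalized mean field disordered models}, Markov Process. Related Fields
{\bf 9} (2003).

\bibitem{GaT} M. Gabay, G. Toulouse, {\em Coexistence of spin-glass and
ferromagnetic orderings}, Phys. Rev. Lett. {\bf 47} (1981).

\bibitem{ES} D. Elderfield, D. Sherrington, {\em A Parisi solution for the
$m$-vector spin glass in a magnetic field}, J. Phys. A {\bf 15} (1982).

\bibitem{MPV} M. M\'ezard, G. Parisi, M. A. Virasoro, {\em Spin glass theory
and beyond}, World Scientific (1987).

\bibitem{Pvec} D. Panchenko, {\em Free energy in the mixed $p$-spin models
with vector spins}, Ann. Probab. {\bf 46} (2018).

\bibitem{BS} E. Bates, Y. Sohn, {\em Parisi formula for balanced Potts spin
glass}, Comm. Math. Phys. {\bf 405} (2024).

\bibitem{C1} H.-B. Chen, {\em On Parisi measures of Potts spin glasses with
correction}, arXiv:2311.11699.

\bibitem{Issa} V. Issa, {\em Existence and uniqueness of permutation-invariant
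optimizers for Parisi formula}, arXiv:2407.13846.

\bibitem{CM} H.-B. Chen, J.-C. Mourrat, {\em On the free energy of vector spin
glasses with non-convex interactions}, Probab. Math. Phys. {\bf 6} (2025),
arXiv:2311.08980.

\bibitem{AC1} A. Auffinger, W.-K. Chen, {\em On properties of Parisi
measures}, Probab. Theory Related Fields {\bf 161} (2015).

\bibitem{AC2} A. Auffinger, W.-K. Chen, {\em The Parisi formula has a unique
minimizer}, Comm. Math. Phys. {\bf 335} (2015).

\bibitem{ACZ} A. Auffinger, W.-K. Chen, Q. Zeng, {\em The SK model is infinite
step replica symmetry breaking at zero temperature}, Comm. Pure Appl. Math.
{\bf 73} (2020).

\bibitem{Zhou} Y. Zhou, {\em Existence of full replica symmetry breaking for
the Sherrington-Kirkpatrick model at low temperature} (2025).

\bibitem{L1} P. Lopatto, {\em Full replica symmetry breaking in the
Sherrington-Kirkpatrick model}, arXiv:2607.11756.

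\bibitem{L2} P. Lopatto, {\em Parisi measure of the Sherrington-Kirkpatrick
model with external field}, arXiv:2610.00127.

\bibitem{C3} H.-B. Chen, {\em FRSB in the SK spin glass: convergence to
full-interval support at zero temperature}, arXiv:2607.18032.

\bibitem{OAI} OpenAI, {\em Full support of the zero-temperature
Sherrington-Kirkpatrick order parameter}, preprint (2026),
{\tt github.com/openai/math}.

\bibitem{JT} A. Jagannath, I. Tobasco, {\em A dynamic programming approach to
the Parisi functional}, Proc. Amer. Math. Soc. {\bf 144} (2016).

\bibitem{C2} H.-B. Chen, {\em Parisi PDE and convexity for vector spins},
arXiv preprint (2023).

\bibitem{SY} A. Sharma, A. P. Young, {\em The de Almeida-Thouless line in
vector spin glasses}, Phys. Rev. E {\bf 81} (2010), arXiv:1003.5599.

\bibitem{WK2} W.-K. Chen, {\em On the Almeida-Thouless transition line in the
Sherrington-Kirkpatrick model with centered Gaussian external field},
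arXiv:2103.04802.

\bibitem{G} F. Guerra, {\em Broken replica symmetry bounds in the mean field
spin glass model}, Comm. Math. Phys. {\bf 233} (2003).

\bibitem{Pbook} D. Panchenko, {\em The Sherrington-Kirkpatrick model},
Springer (2013).

\bibitem{WK1} W.-K. Chen, {\em Variational representations for the Parisi
functional and the two-dimensional Guerra-Talagrand bound}, Ann. Probab.
{\bf 45} (2017).

\bibitem{JT2} A. Jagannath, I. Tobasco, {\em Some properties of the phase
diagram for mixed $p$-spin glasses}, Probab. Theory Related Fields {\bf 167}
(2017).

\end{thebibliography}

\end{document}
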